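# A Short Proof of the Wasserstein Confidence Interval for Off-policy Evaluation

Claude

*Autonomous unpublished manuscript*

Wang, Gao and Zha showed that the robust and optimistic values of a Wasserstein distributionally robust program enclose the value of a target policy with high probability, up to a remainder. We give an elementary proof of a stronger statement: with high probability, the program has a feasible point whose objective value equals the true policy value. The proof matches one expectation at each state. It needs no covering numbers, Wasserstein duality, Lipschitz regularization or perturbation analysis. The remainder disappears, and the failure probability no longer involves the unknown environment.

## 1. Introduction

Off-policy evaluation (OPE) asks for the value of a target policy when the available trajectories were produced by another policy. If the answer decides whether the policy is deployed, it should come with a confidence interval (CI). Wang, Gao and Zha (2022), henceforth WGZ, place a Wasserstein ball around the empirical law of the action and next state at every state, and then minimize and maximize the implied reward. Their main result (WGZ, Theorem 2) is a finite-sample coverage guarantee for this interval. Its radii have order $n_s^{-1/2}$, where $n_s$ is the number of samples at state $s$, with no factor for the number of actions or next states.

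Three difficulties arise in proving such a result.

(I) The balls are in general too small to contain the true transition laws.

(II) The robust value function depends on the data. WGZ therefore seek a bound that is uniform over value functions. They combine a transportation-information concentration inequality (Gao 2022), a comparison with Lipschitz regularization, convergence of empirical Lipschitz norms, a covering argument and a perturbation bound for value iteration (their Propositions 6–8 and Lemmas EC.6–EC.8 and EC.13).

(III) After importance weighting, an estimated transition matrix need not be stochastic. The robust Bellman operator may fail to contract, and the program may be infeasible.

Our proof never forms the robust value function. We find a distribution in each ball under which the *true* value function still solves the Bellman equation. That function is not random, so the statistical problem is one-dimensional. Our contributions are as follows.

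- We prove coverage with the radii of WGZ, no remainder and a smaller failure probability (Theorem 1). The whole proof is in Appendix B.1. Its only outside ingredients are Doob's maximal inequality and the Perron–Frobenius theorem.
- We deduce the theorem of WGZ in one line (Theorem 2). Their bound uses a quantity $2n_sM$ as an upper bound on a covering number, so it implicitly has $2n_sM\ge1$. Without this normalization the literal statement can fail (Example 1). In that range we prove it on the contraction event on which the original argument relies.
- We extend the guarantee to random visit counts (Corollary 1). For completeness, we also give a short proof of the reformulation theorem of WGZ (Proposition 1), which Theorem 1 does not use.

### Related Work

**Small Uncertainty Sets for Robust MDPs.** The original argument is the only earlier proof of the WGZ theorem that we know. The closest idea is that of Petrik and Russel (2019), who observe that an uncertainty set need only meet a half-space determined by a value function; see also Gupta (2019). Their main construction is Bayesian, but they also obtain small frequentist $L_1$ balls when the value function is assumed monotone. Wang, Xiong and Zou (2024) use $\chi^2$ balls that need not contain the true kernel. Applying concentration to the true value function is a familiar device in reinforcement learning (Azar et al. 2017). Asking a ball to contain some solution of an estimating equation is the principle behind Blanchet et al. (2019) and, in OPE, Dai et al. (2020). By contrast, the recent guarantees of Ramani (2026) and the anytime-valid bounds of Kueffner et al. (2026) use sets that contain the true law.

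**Finite-sample Bounds for Robust Expectations.** Azizian et al. (2023) and Le and Malick (2024) prove remainder-free Wasserstein bounds uniformly over a function class, with radii that depend on the class. We need only one function per state, and we use the construction of Anderson (1969), which bounds a mean by shifting the empirical distribution function. The required band is a weak form of the Dvoretzky–Kiefer–Wolfowitz inequality (Dvoretzky et al. 1956, Massart 1990). We prove it with the martingale of Reeve (2024). An explicit choice of its parameter avoids his optimization step and costs a factor of two in the exponent.

Section 2 sets up the model, and Section 3 recalls the two programs. Section 4 states the coverage results, and Section 5 concludes. Proofs are in the Appendices.

## 2. Off-Policy Evaluation

Consider a Markov decision process (MDP) with finite state and action spaces $\mathcal S$ and $\mathcal A$, transition law $P$, mean rewards $r(s,a)\ge0$, discount factor $\gamma\in(0,1)$ and initial distribution $d_0$. Let $\pi$ be the target policy and $\pi_b$ the behavior policy. Put
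$$r_\pi(s)=\sum_a\pi(a|s)r(s,a),\qquad P^{\rm true}(s,s')=\sum_a\pi(a|s)P(s'|s,a).$$
The true value function and the policy value are
$$v=\sum_{j\ge0}(\gamma P^{\rm true})^jr_\pi\ge0,\qquad R_\pi=(1-\gamma)d_0^\top v.$$

**Assumption 1.** *$\pi_b(a|s)>0$ for all $s$ and $a$, so that $\beta_s(a):=\pi(a|s)/\pi_b(a|s)$ is defined.*

Let $\mathcal Z=\mathcal A\times\mathcal S$, and let $p_s(a,s')=\pi_b(a|s)P(s'|s,a)$ be the law of the pair observed on leaving $s$.

**Assumption 2.** *For each $s$, the pairs observed at successive visits to $s$ are the initial terms of an i.i.d. sequence $Z_{s,1},Z_{s,2},\ldots$ with law $p_s$.*

This holds for any collection of trajectories following $\pi_b$ and $P$. Indeed, they can be generated by drawing the sequences in advance and reading the next unused term at each visit (Billingsley 1961). We do not need the ergodicity assumed by WGZ.

Write $\hat\mu_s$ for the empirical law of $Z_{s,1},\ldots,Z_{s,n_s}$. As in WGZ, the sample sizes $n_s\ge1$ are treated as given. Section 4.2 allows them to be random.

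For a family $\nu=(\nu_s)_{s\in\mathcal S}$ of distributions on $\mathcal Z$, define the nonnegative matrix
$$K_\nu(s,s')=\gamma\sum_a\nu_s(a,s')\beta_s(a).$$
For $u\in\mathbb R^{\mathcal S}$, let $\beta_su$ denote the function $(a,s')\mapsto\beta_s(a)u(s')$. Then
$$(K_\nu u)(s)=\gamma\,\mathbb E_{\nu_s}[\beta_su],\qquad K_p=\gamma P^{\rm true},\qquad v=r_\pi+K_pv. \tag{1}$$

## 3. Distributionally Robust and Optimistic Formulations

Let $c$ be a metric on $\mathcal Z$ with diameter $D$, and let $W$ be the associated 1-Wasserstein distance. Given radii $\rho_s\ge0$, put $\mathcal B_s=\{q:W(q,\hat\mu_s)\le\rho_s\}$.

The robust value $\mathcal L$ and the optimistic value $\mathcal U$ of WGZ are the infimum and supremum of
$$\sum_{s,a}\mu(s)\pi_b(a|s)w(s)\beta_s(a)r(s,a).$$
The variables are weights $w\ge0$ and a distribution $\mu$ on $\mathcal S\times\mathcal Z$, subject to $\mu(\cdot,\cdot|s)\in\mathcal B_s$ for all $s$ and
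$$w(s')\mu(s')=(1-\gamma)d_0(s')+\gamma\sum_{s,a}\mu(s,a,s')\beta_s(a)w(s),\qquad s'\in\mathcal S.$$

Set $\kappa(s)=w(s)\mu(s)$ and $\nu_s=\mu(\cdot,\cdot|s)$. Then $\mathcal L$ and $\mathcal U$ are the infimum and supremum of
$$\kappa^\top r_\pi\quad\text{subject to}\quad\kappa^\top(I-K_\nu)=(1-\gamma)d_0^\top,\quad\kappa\ge0,\quad\nu\in\prod_s\mathcal B_s. \tag{P}$$
To return to the original variables, take $\mu(s,a,s')=\nu_s(a,s')/|\mathcal S|$ and $w=|\mathcal S|\kappa$.

WGZ compute $\mathcal L$ by iterating the operator
$$\mathcal T[u](s)=r_\pi(s)+\gamma\max_{\lambda\ge0}\Big\{-\lambda\rho_s+\frac1{n_s}\sum_{i=1}^{n_s}\min_{z\in\mathcal Z}\big[(\beta_su)(z)+\lambda c(z,Z_{s,i})\big]\Big\}.$$
Let $\mathcal C$ be the event that all row sums of $K_\nu$ are at most $\bar\gamma:=(1+\gamma)/2$ for every $\nu\in\prod_s\mathcal B_s$. Regarding $\beta_s$ as a function on $\mathcal Z$, put
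$$M_s=\max\beta_s-\min\beta_s,\qquad\ell_s=\max_{z\in\operatorname{supp}\hat\mu_s}\ \max_{\tilde z\ne z}\frac{\beta_s(\tilde z)-\beta_s(z)}{c(\tilde z,z)}.$$

**Proposition 1** (WGZ, Theorem 1).

(I) *The event $\mathcal C$ holds if and only if $\mathcal T$ is $\bar\gamma$-Lipschitz in the sup-norm. On $\mathcal C$,*
$$\mathcal L=\max\{(1-\gamma)d_0^\top u:\ u\le\mathcal T[u]\}.$$

(II) *Let $0<\theta_s<\frac{1-\gamma}{2\gamma}$. Outside an event of probability at most $\sum_s\exp(-2n_s\theta_s^2/M_s^2)$, the conditions $\rho_s\ell_s\le\frac{1-\gamma}{2\gamma}-\theta_s$, $s\in\mathcal S$, imply $\mathcal C$.*

## 4. Uncertainty Quantification

Proofs for this section are in Appendix B.

### 4.1. Confidence Interval for Given Sample Sizes

**Theorem 1.** *Let $\tau_s>0$ and $\rho_s=D\sqrt{2\tau_s/n_s}$ for $s\in\mathcal S$. With probability at least $1-2\sum_se^{-2\tau_s}$, problem* (P) *has a feasible point with objective value $R_\pi$. In particular, on this event,*
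$$\mathcal L\le R_\pi\le\mathcal U.$$

The theorem rests on two lemmas. The first says that a small change to an empirical distribution corrects the mean of any one function. We write $\mathrm{TV}(q,q')=\frac12\|q-q'\|_1$.

**Lemma 1.** *Let $p$ be a distribution on a finite set, and let $\hat p$ be the empirical law of $n$ independent samples from $p$. Fix a real function $f$ and a number $t>0$. With probability at least $1-2e^{-nt^2}$, there is a distribution $q$ with*
$$\operatorname{supp}q=\operatorname{supp}p,\qquad\mathbb E_qf=\mathbb E_pf,\qquad\mathrm{TV}(q,\hat p)\le t.$$

The second says that one correct mean per state is enough. Define the nonrandom functions
$$f_s=\begin{cases}\beta_sv,&v(s)>0,\\ \beta_s,&v(s)=0.\end{cases}$$

**Lemma 2.** *Suppose that $\operatorname{supp}\nu_s=\operatorname{supp}p_s$ and $\mathbb E_{\nu_s}f_s=\mathbb E_{p_s}f_s$ for all $s$. Then $v=r_\pi+K_\nu v$, and the spectral radius of $K_\nu$ is less than one.*

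The functions $f_s$ are unknown, but they appear only in the proof. Computing the interval does not require them.

We now recover the original statement. Let $M>0$ satisfy $\|v\|_\infty\le M$, and define
$$\delta_s=\min_{z\in\operatorname{supp}p_s}p_s(z),\qquad\Delta_s=\Big(\frac{1-2\delta_s}{1-\delta_s}\vee\frac{2\delta_s-1}{\delta_s}\Big)^{-1},$$
$$\alpha_s=2n_sM\big(e^{-\tau_s}+e^{-n_s\delta_s}+\Delta_s^{-n_s}\big),\qquad\epsilon_n=(6/n_s)_{s\in\mathcal S}.$$

**Theorem 2** (WGZ, Theorem 2). *With the radii of Theorem 1, consider the bounds*
$$\mathcal L-d_0^\top(I-\gamma P^{\rm true})^{-1}\epsilon_n\ \le\ R_\pi\ \le\ \mathcal U+d_0^\top(I-\gamma P^{\rm true})^{-1}\epsilon_n. \tag{2}$$

(I) *If $2n_sM\ge1$ for all $s$, then* (2) *holds with probability at least $1-2\sum_s\alpha_s$.*

(II) *Without this restriction on $M$, the probability that $\mathcal C$ holds and* (2) *fails is at most $2\sum_s\alpha_s$.*

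Part (I) is immediate from Theorem 1, because $\alpha_s\ge e^{-2\tau_s}$ and the remainder in (2) is nonnegative. Part (II) is needed only in the degenerate case where the whole value function is smaller than $1/(2n_s)$ for some $s$.

WGZ print neither proviso, but their proof uses both. It bounds a covering number by $2n_sM$, and it identifies $\mathcal L$ with the value at the fixed point of $\mathcal T$. The following example shows that the two provisos cannot both be dropped.

**Example 1.** Take one state and two actions at distance one. Let $\pi_b=(0.4,0.6)$, $\pi=(0.6,0.4)$, $n=1$ and $\tau=0.045$, so that $\beta=(3/2,2/3)$ and $\rho=0.3$. Let $M=0.01$ and $r\equiv(1-\gamma)M$. Then $v=M$ and $2\alpha\le12M=0.12$.

With probability $0.4$ the sample is the first action, and then $\min_{q\in\mathcal B}\mathbb E_q\beta=5/4$. For $\gamma<4/5$, problem (P) is feasible and
$$\mathcal L=\frac{(1-\gamma)^2M}{1-5\gamma/4}.$$
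This tends to infinity as $\gamma\uparrow4/5$, while $R_\pi\le M$ and the remainder stays below $30$. Hence (2) fails with probability at least $0.4$ when $\gamma$ is close enough to $4/5$.

### 4.2. Confidence Interval for Random Visit Counts

In logged trajectories, the number $N_s$ of visits to $s$ depends on the observed transitions. The exponent in Theorem 1 is large enough to absorb this dependence. Form (P) with $n_s=N_s$ and $\rho_s=D\sqrt{2\tau_s/N_s}$. If $N_s=0$, let $\mathcal B_s$ consist of all distributions on $\mathcal Z$.

**Corollary 1.** *Let the finite counts $N_s$ depend on the data in any way.*

(I) *If $\tau_s=\tau+\log N_s$ for a fixed $\tau>0$, then $\mathcal L\le R_\pi\le\mathcal U$ with probability at least $1-4|\mathcal S|e^{-2\tau}$.*

(II) *If the $\tau_s>0$ are fixed, then the same bounds hold with probability at least $1-\sum_s\sqrt{8\,\mathbb EN_s}\,e^{-\tau_s}$.*

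Remark 1 of WGZ chooses $\tau_s=\tau+\log(2n_sM)$ and obtains the asymptotic confidence level $1-2|\mathcal S|e^{-\tau}$. For $M\ge1/2$, part (I) gives that level at every sample size. Indeed, larger radii only widen the interval, and $2e^{-\tau}\le1$ whenever the level is nonnegative.

## 5. Concluding Remarks

The Wasserstein interval covers the policy value because each ball, with high probability, contains a distribution that reproduces one true expectation. The metric enters only through the inequality $W\le D\cdot\mathrm{TV}$. Theorem 1 therefore also holds for the smaller total variation balls of radius $\sqrt{2\tau_s/n_s}$. We have not addressed the separate results of WGZ on interval length, changing environments or batch policy optimization.

## Appendix A: Proofs for Section 3

*Proof of Proposition 1.* This is the usual argument for rectangular uncertainty sets (Iyengar 2005, Nilim and El Ghaoui 2005), which WGZ also follow.

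(I) The ball $\mathcal B_s$ consists of the averages $n_s^{-1}\sum_iq_i$ of distributions $q_i$ satisfying
$$\frac1{n_s}\sum_i\mathbb E_{q_i}[c(\cdot,Z_{s,i})]\le\rho_s. \tag{3}$$
Linear programming duality for this one constraint gives $\mathcal T[u]=r_\pi+\min_\nu K_\nu u$. A single family $\nu$ attains the minimum in all coordinates, since its members are chosen separately. On $\mathcal C$, the map $\mathcal T$ is thus a minimum of $\bar\gamma$-Lipschitz maps. The converse follows from $\mathcal T[0]-\mathcal T[-\mathbf 1]=\max_\nu K_\nu\mathbf 1$.

If $u\le\mathcal T[u]$ and $(\kappa,\nu)$ is feasible for (P), then
$$(1-\gamma)d_0^\top u=\kappa^\top(u-K_\nu u)\le\kappa^\top r_\pi.$$
On $\mathcal C$, equality is attained by taking $u$ to be the fixed point of $\mathcal T$, $\nu$ a minimizer at $u$, and $\kappa^\top=(1-\gamma)d_0^\top\sum_{j\ge0}K_\nu^j$.

(II) Since $\mathbb E_{p_s}\beta_s=1$, Hoeffding's inequality gives $\mathbb E_{\hat\mu_s}\beta_s\le1+\theta_s$ for all $s$ outside an event of the stated probability. By (3), every $q\in\mathcal B_s$ then satisfies
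$$\gamma\,\mathbb E_q\beta_s\le\gamma\big(1+\theta_s+\rho_s\max\{\ell_s,0\}\big)\le\bar\gamma.\qquad\square$$

## Appendix B: Proofs for Section 4

### B.1. Proof of Theorem 1

We use two textbook facts.

- *Doob's maximal inequality.* A nonnegative martingale $Y_1,\ldots,Y_m$ with $Y_1=1$ satisfies $\mathbb P(\max_kY_k\ge b)\le1/b$ for all $b>0$.
- *Perron–Frobenius theorem.* The spectral radius of a nonnegative square matrix is an eigenvalue, with a nonzero nonnegative left eigenvector.

*Proof of Lemma 1.* If $t\ge1$, take $q=p$. Assume $t<1$. Label the support of $p$ by $1,\ldots,m$ so that $f$ is nondecreasing. Denote the samples by $Z_1,\ldots,Z_n$, and define the tails
$$G(k)=p\{k,\ldots,m\},\qquad\hat G(k)=\hat p\{k,\ldots,m\}.$$

*Step 1: the tails are close.* Following Reeve (2024), put
$$Y_k=(1+t)^{-n}\prod_{i=1}^n\Big(1+\frac{t\,1\{Z_i\ge k\}}{G(k)}\Big),\qquad k=1,\ldots,m.$$
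Given $(\min\{Z_i,k\})_{i\le n}$, the samples with $Z_i\ge k$ exceed $k$ independently, each with probability $G(k+1)/G(k)$. Hence $(Y_k)$ is a nonnegative martingale, and $Y_1=1$.

Suppose that $y:=\hat G(k)\ge G(k)+t$. Then $1+t/G(k)\ge(1-t/y)^{-1}$. Since $y\le1$, Bernoulli's inequality gives $(1-t/y)^y\le1-t$. Therefore
$$Y_k\ge(1+t)^{-n}(1-t/y)^{-ny}\ge(1-t^2)^{-n}\ge e^{nt^2}.$$
By Doob's inequality, this occurs for some $k$ with probability at most $e^{-nt^2}$. Reversing the labels handles deviations in the other direction. So, with probability at least $1-2e^{-nt^2}$,
$$d:=\max_k|\hat G(k)-G(k)|<t.$$

*Step 2: correct the mean.* Obtain $q^-$ from $\hat p$ by moving its top $d$ units of mass to the point $1$. Obtain $q^+$ by moving its bottom $d$ units to the point $m$. Both are within total variation distance $d$ of $\hat p$. For $k\ge2$, their tails are
$$\max\{\hat G(k)-d,0\}\le G(k)\quad\text{and}\quad\min\{\hat G(k)+d,1\}\ge G(k),$$
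respectively. As $f$ is nondecreasing, summation by parts gives $\mathbb E_{q^-}f\le\mathbb E_pf\le\mathbb E_{q^+}f$. Some mixture $q^0$ of $q^-$ and $q^+$ therefore has $\mathbb E_{q^0}f=\mathbb E_pf$.

Put $\eta=t-d\in(0,1)$ and $q=(1-\eta)q^0+\eta p$. Then $q$ has the required support and mean, and $\mathrm{TV}(q,\hat p)\le d+\eta=t$. $\square$

*Proof of Lemma 2.* The matrices $K:=K_\nu$ and $K_p$ have the same zero entries. If $v(s)>0$, then $(Kv)(s)=(K_pv)(s)$ by hypothesis and (1). If $v(s)=0$, then $(K_pv)(s)=0$ by (1), and hence $(Kv)(s)=0$. In this second case the hypothesis also says that row $s$ of $K$ sums to $\gamma$. Thus $v=r_\pi+Kv$.

Let $\lambda$ be the spectral radius of $K$, and choose $x\ge0$, $x\ne0$, with $x^\top K=\lambda x^\top$. Then
$$(1-\lambda)\,x^\top v=x^\top r_\pi.$$
If $x^\top r_\pi>0$, this forces $\lambda<1$. Otherwise $x^\top K^jr_\pi=0$ for all $j\ge0$. The common zero pattern gives $x^\top K_p^jr_\pi=0$ for all $j$, so $x^\top v=0$. Hence $x$ is supported on states whose rows sum to $\gamma$, and $\lambda x^\top\mathbf 1=x^\top K\mathbf 1=\gamma x^\top\mathbf 1$. So $\lambda=\gamma<1$. $\square$

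*Proof of Theorem 1.* At each state, apply Lemma 1 to $p_s$ and $f_s$ with $t_s=\sqrt{2\tau_s/n_s}$. With probability at least $1-2\sum_se^{-2\tau_s}$, all these applications succeed. Call the resulting distributions $\nu_s$. A coupling that leaves common mass in place gives
$$W(\nu_s,\hat\mu_s)\le D\cdot\mathrm{TV}(\nu_s,\hat\mu_s)\le\rho_s.$$
By Lemma 2, the series $\kappa^\top=(1-\gamma)d_0^\top\sum_{j\ge0}K_\nu^j$ converges. The pair $(\kappa,\nu)$ is feasible for (P), and
$$\kappa^\top r_\pi=\kappa^\top(I-K_\nu)v=(1-\gamma)d_0^\top v=R_\pi.\qquad\square$$

### B.2. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Part (I) was proved after the statement. For part (II), let $\mathcal S_0=\{s:2n_sM<1\}$. We may assume $2\sum_s\alpha_s<1$. For $s\notin\mathcal S_0$ we then have $e^{-\tau_s}\le\alpha_s<1/2$, and hence $4e^{-2\tau_s}\le2\alpha_s$.

Let $H\in\{0,1,\ldots,\infty\}$ be the first time that the chain $P^{\rm true}$ is in $\mathcal S_0$, and put $h(s)=\mathbb E_s[\gamma^H]$. Then $h=1$ on $\mathcal S_0$, $h=K_ph$ off $\mathcal S_0$, and
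$$0\le h\le1,\qquad h\le(I-K_p)^{-1}\mathbf 1_{\mathcal S_0}. \tag{4}$$
Set $C=2M/(1-\gamma)$, so that $C-M=\bar\gamma C$, and let $u^\pm=v\pm Ch$.

For each $s\notin\mathcal S_0$, apply Lemma 1 with $t_s$ as above to each of the two functions $\beta_su^\pm$. Outside an event of probability at most $2\sum_s\alpha_s$, this yields $\nu_s^\pm\in\mathcal B_s$ with
$$u^\pm(s)-r_\pi(s)=\gamma\,\mathbb E_{\nu_s^\pm}[\beta_su^\pm],\qquad s\notin\mathcal S_0.$$
For $s\in\mathcal S_0$, take $\nu_s^\pm=\hat\mu_s$. We have $0\le v-r_\pi\le M$, $u^+\le M+C$ and $u^-\ge-C$. On $\mathcal C$, these states therefore satisfy
$$u^+(s)-r_\pi(s)\ge C\ge\bar\gamma(M+C)\ge(K_{\nu^+}u^+)(s),$$
$$u^-(s)-r_\pi(s)\le M-C=-\bar\gamma C\le(K_{\nu^-}u^-)(s).$$
Thus $(I-K_{\nu^-})u^-\le r_\pi\le(I-K_{\nu^+})u^+$ at all states.

On $\mathcal C$, the nonnegative vectors $(1-\gamma)d_0^\top\sum_jK_{\nu^\pm}^j$ are finite and give feasible points of (P). Multiplying the respective inequalities by them yields
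$$\mathcal L\le R_\pi+2Md_0^\top h,\qquad\mathcal U\ge R_\pi-2Md_0^\top h.$$
Finally, $2M\mathbf 1_{\mathcal S_0}\le\epsilon_n$, so (4) gives (2). $\square$

*Proof of Corollary 1.* For $k\ge1$, let $F_{s,k}$ be the event that the conclusion of Lemma 1 fails for $f_s$, the samples $Z_{s,1},\ldots,Z_{s,k}$ and $t=\sqrt{2\tau_s/k}$. In part (I), $\tau_s$ here means $\tau+\log k$. Put $F_{s,0}=\emptyset$, since at an unvisited state we may take $\nu_s=p_s$. The proof of Theorem 1 gives coverage unless some $F_{s,N_s}$ occurs.

In part (I),
$$\mathbb P(F_{s,N_s})\le\sum_{k\ge1}2e^{-2\tau}k^{-2}\le4e^{-2\tau}.$$
In part (II), for every $b>0$,
$$\mathbb P(F_{s,N_s})\le\mathbb P(N_s>b)+\sum_{1\le k\le b}\mathbb P(F_{s,k})\le\frac{\mathbb EN_s}{b}+2be^{-2\tau_s}.$$
The infimum over $b$ is $\sqrt{8\,\mathbb EN_s}\,e^{-\tau_s}$. Summing over $s$ proves both parts. $\square$
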